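# LIPSCHITZ APPROXIMATION BY DIFFERENTIABLE FUNCTIONS ON WEAKLY COMPACTLY GENERATED SPACES AND ITS APPLICATION TO MATHEMATICAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

S. Tagawa [18] based his theory of quasi-convex programming on differentiability in the sense of L. W. Neustadt [16]. This property is shared by all continuous convex functions and is preserved by composition. A general Lipschitz function, such as the distance to a nonconvex set, need not have it. In finite dimensions, convolution repairs this defect without raising the Lipschitz constant. We ask what replaces convolution in Banach spaces of arbitrary density.

Uniform approximation with the same Lipschitz constant is possible by $C^1$ functions on Hilbert spaces (Lasry and Lions [14]) and by Gâteaux differentiable functions on separable spaces (see Johanis [13]). Cepedello Boiso [2] obtained $C^1$ regularizations on superreflexive spaces. The $C^k$ theory goes back to Moulis [15] and Fry [7]. Hájek and Johanis [10] proved $C^k$ approximation, with the loss of a factor depending on the space, for spaces having a bi-Lipschitz embedding into some $c_0(\Gamma)$ with $C^k$ coordinates. Large Hilbert spaces have no such embedding [12], [17]. For special spaces in which almost no loss occurs, see [6].

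We prove the following. *Let $f$ be an $L$-Lipschitz real function on a Banach space $X$, let $\varepsilon>0$, and let $1\le k\le\infty$. In each case below there is a function $g$ of the stated kind with $|f-g|\le\varepsilon$ on $X$.*

- (a) *If $X$ has a null generating family (Definition 3.1), then $g$ is Neustadt differentiable and $3L$-Lipschitz. This covers every $L_1(\mu)$ and every space with a 1-norming Markushevich basis.*
- (b) *If $X$ is weakly compactly generated (WCG), then $g$ is Gâteaux differentiable and $3L$-Lipschitz.*
- (c) *If $X$ is WCG and has an equivalent $C^k$ norm, then $g$ is $C^k$ and $(3+\varepsilon)L$-Lipschitz. For $k=1$ this covers every reflexive space.*
- (d) *If $X$ is separable or superreflexive and has an equivalent $C^k$ norm, then $g$ is $C^k$ and $(1+\varepsilon)L$-Lipschitz.*

All constants refer to the given norm, which need not be smooth. In particular, (d) gives $C^\infty$ approximation on every Hilbert space. We do not decide whether (a) holds in every Banach space.

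A Lipschitz approximation theorem for smooth WCG spaces was announced by Fry [8], but its proof has a gap. The preprint of Fry and Keener [9] proposes a repair and states (c) with an unspecified constant. We have not verified that repair and do not use it. To our knowledge, (a), (b), the absolute constant in (c), and (d) are new in the stated generality.

Section 2 gives two ways of taking infinite infima without increasing Lipschitz constants. Section 3 contains the main construction. Section 4 proves approximation of $C^1$ functions together with their derivatives in the spaces of (c), and completes (c) and (d). Section 5 applies (d) to the smoothing of locally Lipschitz programs. Examples and open questions are collected in Section 6.

## 2. Approximable functions.

This section establishes closure properties that hold in every real Banach space $X$. The closed unit ball of $X^*$ is denoted by $B^*$.

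DEFINITION 2.1 (cf. [16], [18]). A mapping $f$ between Banach spaces is *Neustadt differentiable* if, for all $x$ and $h$, the quotient $(f(x+th')-f(x))/t$ has a limit $f_x(h)$ as $t\to0+$ and $h'\to h$.

Let $\mathcal N$ be the class of locally Lipschitz, Neustadt differentiable real functions. Let $\mathcal G$ consist of those members for which every $f_x$ is linear. These are the locally Lipschitz Gâteaux differentiable functions. The letter $\mathcal S$ stands for any one of $\mathcal N$, $\mathcal G$ and $C^k$. By the chain rule [18, Lemma 2.1], a function belongs to $\mathcal S$ if it is locally a $C^\infty$ function of finitely many members of $\mathcal S$.

DEFINITION 2.2. Let $p$ be a continuous sublinear function on $X$. A function $f$ is *$p$-Lipschitz* if $f(x)-f(y)\le p(x-y)$ for all $x,y$. We denote by $\mathcal S(p)$ the set of uniform limits of $p$-Lipschitz members of $\mathcal S$. When $p=L\|\cdot\|$ we write $\mathcal S(L)$.

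The set $\mathcal S(p)$ is closed under uniform limits, translation of the variable and addition of constants. Moreover $-\mathcal S(L)=\mathcal S(L)$ and $\mathcal S(L)+\mathcal S(L')\subset\mathcal S(L+L')$.

Call $F:\mathbb R^m\to\mathbb R$ *admissible* if it is $C^\infty$, is nondecreasing in each variable, and satisfies $F(t_1+c,\dots,t_m+c)=F(t)+c$. An admissible function of $p$-Lipschitz members of $\mathcal S$ is again a $p$-Lipschitz member of $\mathcal S$.

For $\delta>0$ fix a $C^\infty$ function $\theta$ with $\theta(0)=1$, $\theta=0$ on $[\delta,\infty)$, and $\theta'<0$ on $(-\infty,\delta)$. Let $\mu_\delta(t_1,\dots,t_m)$ be the solution $s$ of $\sum_i\theta(t_i-s)=1$, and put $\nu_\delta(t)=-\mu_\delta(-t)$. By the implicit function theorem both functions are admissible. Also
$$\min t_i-\delta\le\mu_\delta(t)\le\min t_i,\qquad \mu_\delta(a,s)=a\quad\text{if } s\ge a+\delta. \tag{2.1}$$
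In particular, $\mathcal S(p)$ is closed under finite minima and maxima.

LEMMA 2.1. *Let $h_i$ $(i\in I)$ be $p$-Lipschitz members of $\mathcal S$ with real-valued infimum $h$, and let $\delta>0$. Suppose that $\{i: h_i(x)\le h(x)+2\delta\}$ is finite for every $x$. Then there is a $p$-Lipschitz $g\in\mathcal S$ with $h-\delta\le g\le h$.*

PROOF. Put $S(x,s)=\sum_i\theta(h_i(x)-s)$. This is nondecreasing in $s$ and vanishes at $s=h(x)-\delta$. It is a finite sum for $s\le h(x)+\delta$, and it is at least $1$ at $s=h(x)$. It increases strictly where it is positive and finite. Hence $S(x,s)=1$ has a unique solution $g(x)$, which lies in $[h(x)-\delta,h(x)]$. Since
$$S(x,g(y)+p(x-y))\ge S(y,g(y))=1,$$
the function $g$ is $p$-Lipschitz.

A nonzero term of $S(x',g(x'))$ satisfies $h_i(x')<h(x')+\delta$. For $x'$ near $x$, equicontinuity then gives $h_i(x)\le h(x)+2\delta$. Thus near $x$ the function $g$ is $\mu_\delta$ of a fixed finite subfamily. □

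For a discrete set $\Gamma$, let $\hat\Gamma=\Gamma\cup\{\infty\}$ be its one-point compactification. The next proof gives a small advantage to accumulation points, a device familiar from the renorming of $C(K)$ for scattered $K$ (cf. [5]).

PROPOSITION 2.1. *Let $T$ be a nonempty closed subset of $\hat\Gamma^n$, and let $h_\tau\in\mathcal S(p)$ for $\tau\in T$. If $\tau\mapsto h_\tau(x)$ is lower semicontinuous for every $x$, then $\min_{\tau\in T}h_\tau\in\mathcal S(p)$.*

PROOF. Let $r(\tau)$ be the number of entries of $\tau$ different from $\infty$. Given $\delta>0$, choose $p$-Lipschitz $g_\tau\in\mathcal S$ with
$$|g_\tau-h_\tau-5\delta r(\tau)|\le\delta .$$
The function $m=\inf g_\tau$ differs from $\min h_\tau$ by at most $(5n+1)\delta$. By Lemma 2.1 it suffices to show that
$$E=\{\tau: g_\tau(x)\le m(x)+2\delta\}$$
is finite for each $x$.

Otherwise $E$ has an accumulation point $\tau_0\in T$. Every $\tau\ne\tau_0$ close to $\tau_0$ agrees with it in the entries where $\tau_0$ is not $\infty$. Hence $r(\tau)\ge r(\tau_0)+1$. For such $\tau\in E$,
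$$h_\tau(x)\le m(x)-2\delta-5\delta r(\tau_0).$$
By lower semicontinuity, $h_{\tau_0}(x)$ obeys the same bound. Then $g_{\tau_0}(x)\le m(x)-\delta$, which is impossible. □

The next proposition is a smooth Lipschitz form of the interlacing argument used in insertion theorems of general topology (cf. [19]).

PROPOSITION 2.2. *Let $f:X\to\mathbb R$. Suppose that for every $\varepsilon>0$ there are sequences $a_n,b_n\in\mathcal S(p)$ with*
$$|\inf_n a_n-f|\le\varepsilon,\qquad|\sup_n b_n-f|\le\varepsilon .$$
*Then $f\in\mathcal S(p)$.*

PROOF. Fix $\varepsilon>0$. After approximation and addition of constants, we may assume that $a_n,b_n$ are $p$-Lipschitz members of $\mathcal S$ with
$$f-3\varepsilon\le\inf a_n\le f-\varepsilon,\qquad f+\varepsilon\le\sup b_n\le f+3\varepsilon. \tag{2.2}$$
Put $\delta=\varepsilon/4$ and $\delta_n=2^{-n}\delta$, and define
$$T_n^x(t)=\mu_{\delta_n}\bigl(a_n(x),\nu_{\delta_n}(b_n(x),t)\bigr),\qquad G_n(x,t)=T_1^x\circ\cdots\circ T_n^x(t).$$

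We claim that $G_n(x,\cdot)$ is constant if $b_j(x)-a_i(x)>4\delta$ for some $i,j\le n$. Suppose its derivative is nonzero at $t$. Then each of the $2n$ successive operations has nonzero derivative at its input $s$. By (2.1):

- at the operation involving $a_l$, we have $s<a_l(x)+\delta_l$, and the output lies in $[s-2\delta_l,s]$;
- at the operation involving $b_l$, we have $s>b_l(x)-\delta_l$, and the output lies in $[s,s+2\delta_l]$.

Any two inputs therefore differ by at most $2\delta$. One exceeds $b_j(x)-\delta$, and another is less than $a_i(x)+\delta$. Hence $b_j(x)-a_i(x)<4\delta$, which proves the claim.

By (2.2), each point has a neighborhood on which the claim applies with fixed $i,j$. So the sequence $G_n(x,a_1(x))$ of $p$-Lipschitz members of $\mathcal S$ is locally eventually constant. Its limit $g$ is a $p$-Lipschitz member of $\mathcal S$.

For large $n$ we may compute $g(x)=G_n(x,t)$ with any $t$. The choice $t=\inf a_l(x)$ gives $g(x)\ge\inf a_l(x)-\delta$. The choice $t=\sup b_l(x)$ gives $g(x)\le\sup b_l(x)+\delta$. Thus $|g-f|\le4\varepsilon$. □

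We also need a standard regularization of convex functions.

LEMMA 2.2. *Let $p$ be continuous and sublinear on $X$. Then $p\in\mathcal N(p)$. If $X^*$ has an equivalent strictly convex dual norm, then $p\in\mathcal G(p)$. If it has an equivalent locally uniformly convex dual norm, then $p\in C^1(p)$.*

PROOF. The first assertion follows from [18, Proposition 3.1]. For the others, let $|\cdot|_*$ be the dual norm in question and put
$$\tilde p(x)=\max\{\ell(x)-\eta|\ell|_*^2:\ \ell\in X^*,\ \ell\le p\}.$$
This function is $p$-Lipschitz and tends uniformly to $p$ as $\eta\to0+$. The maximizer $\ell_x$ exists by weak\* compactness and is unique by strict convexity.

If $x_n\to x$, then $(\ell_{x_n})$ is a maximizing sequence for $x$. It therefore converges weak\* to $\ell_x$. Comparison with the midpoints gives
$$\tfrac12|\ell_x|_*^2+\tfrac12|\ell_{x_n}|_*^2-\bigl|\tfrac12(\ell_x+\ell_{x_n})\bigr|_*^2\to0,$$
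so the convergence is in norm in the locally uniformly convex case. Both assertions now follow from
$$\ell_x(h)\le\tilde p(x+h)-\tilde p(x)\le\ell_{x+h}(h).\qquad□$$

## 3. Approximation with the constant three.

We now represent an arbitrary Lipschitz function in the form required by Proposition 2.2.

DEFINITION 3.1. A bounded family $(e_\gamma)_{\gamma\in\Gamma}$ with dense linear span in $X$ is a *null generating family* if there is a subspace $Z\subset X^*$ such that
$$\|x\|=\sup_{\ell\in Z\cap B^*}\ell(x)\quad(x\in X),\qquad(\ell(e_\gamma))_\gamma\in c_0(\Gamma)\quad(\ell\in Z).$$

A space is WCG if it is the closed linear span of a weakly compact set. A $C^k$ norm means a norm of class $C^k$ away from the origin. We use two classical facts.

(F1) (Amir and Lindenstrauss [1].) If $X$ is WCG, there is an injective, weak\*-to-weak continuous bounded operator $X^*\to c_0(\Gamma)$. The space $X^*$ has an equivalent strictly convex dual norm, and $(B^*,w^*)$ is an Eberlein compact. For every Eberlein compact $K$, the space $C(K)$ is WCG.

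(F2) (See [5, Chapters VI, VII] and [11, Chapter 6].) If $X$ is WCG and has an equivalent $C^1$ norm, then $X^*$ has an equivalent locally uniformly convex dual norm. Moreover, there is a biorthogonal system whose vectors and functionals have norm-dense spans in $X$ and $X^*$ respectively. Every reflexive space satisfies these hypotheses.

The coordinates of the operator in (F1) form a null generating family with $Z=X^*$.

THEOREM 3.1. *Let $f$ be a 1-Lipschitz function on $X$.*

(a) *If $X$ has a null generating family, then $f\in\mathcal N(3)$.*

(b) *If $X$ is WCG, then $f\in\mathcal G(3)$.*

(c) *If $X$ is WCG and has an equivalent $C^1$ norm, then $f\in C^1(3)$. If the given norm is itself $C^k$, then $f\in C^k(3)$.*

PROOF. Let $\mathcal S$ be the class in question. In every case $\|\cdot\|\in\mathcal S(1)$. For a $C^k$ norm, compose it with a smooth 1-Lipschitz function that is constant near $0$ and uniformly close to the identity. In the other cases use Lemma 2.2.

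Fix a null generating family $(e_\gamma)$. In case (c), let $e_\gamma$ and $u_\gamma$ be the vectors and functionals of (F2), normalized separately. By biorthogonality and density, $(e_\gamma)$ is weakly null and $(u_\gamma)$ is weak\* null. Put $e_\infty=0$ and $u_\infty=0$.

Fix $\varepsilon>0$. We shall find countably many members of $\mathcal S(3)$ whose infimum is within $\varepsilon$ of $f$. The same construction applies to $-f$, so Proposition 2.2 will finish the proof.

*Step 1. Affine functions attached to a point.* Fix $n$ and $q\in\mathbb Q^n$. For $\sigma\in\hat\Gamma^n$ put
$$y_\sigma=q_1e_{\sigma_1}+\dots+q_ne_{\sigma_n}.$$
For $J\subset\{1,\dots,n\}$, let $\sigma^J$ be obtained by replacing the entries indexed by $J$ with $\infty$. By the Hahn–Banach theorem, $f$ can be interpolated at any two points by a 1-Lipschitz affine function. Choose 1-Lipschitz affine functions $A_{\sigma,J}$ such that
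$$|A_{\sigma,J}-f|\le\varepsilon\quad\text{at } y_\sigma\text{ and at }y_{\sigma^J}. \tag{3.1}$$
Write $A_\sigma=(A_{\sigma,J})_J$.

In cases (a) and (b), put $\Sigma=\hat\Gamma^n$. In case (c), density allows us to take
$$A_{\sigma,J}=c_J+\sum_{i=1}^m r_{J,i}\,u_{\omega(J,i)} \tag{3.2}$$
with rational $c_J,r_{J,i}$, all the data depending on $\sigma$. Split $\hat\Gamma^n$ into countably many nonempty classes on which $m$ and all these rational numbers are constant. Let $\Sigma$ be one such class.

*Step 2. Compactification.* The points $y_\sigma$ are bounded. So all $A_{\sigma,J}$ lie in the set $\mathcal A$ of 1-Lipschitz affine functions $A$ with $|A(0)|\le R$, for some $R$. With pointwise convergence, $\mathcal A$ is the compact space $(B^*,w^*)\times[-R,R]$.

Let $K$ be the closure of $\{(\sigma,A_\sigma):\sigma\in\Sigma\}$ in $\hat\Gamma^n\times\mathcal A^{2^n}$. Let $T$ be its projection on $\hat\Gamma^n$, and $K_\tau$ its fiber over $\tau\in T$. Define
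$$H_\tau(x)=\min_{A\in K_\tau}\max_J A_J(x),\qquad a(x)=\min_{\tau\in T}\bigl(H_\tau(x)+2\|x-y_\tau\|\bigr). \tag{3.3}$$
Each $H_\tau$ is 1-Lipschitz.

For fixed $x$, the sublevel sets of $\tau\mapsto H_\tau(x)$ are projections of compact subsets of $K$. Also, $\tau\mapsto\|x-y_\tau\|$ is the supremum of the continuous functions $\ell(x-y_\tau)$ with $\ell\in Z\cap B^*$. Thus both terms in the definition of $a$ are lower semicontinuous in $\tau$.

*Step 3. Comparison with $f$.* Let $(\tau,A)\in K$ be the limit of a net $(\sigma_\alpha,A_{\sigma_\alpha})$, and put $J=\{i:\tau_i=\infty\}$. Points of $\Gamma$ are isolated, so eventually $\sigma_\alpha^J=\tau$. By (3.1),
$$A_{\sigma_\alpha,J}(y_\tau)\ge f(y_\tau)-\varepsilon,$$
and this inequality passes to the limit. Hence $H_\tau(y_\tau)\ge f(y_\tau)-\varepsilon$. Since $H_\tau$ and $f$ are 1-Lipschitz, we obtain
$$a\ge f-\varepsilon\quad\text{on }X. \tag{3.4}$$
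On the other hand, $A_\sigma\in K_\sigma$ for $\sigma\in\Sigma$. So (3.1) gives
$$a(x)\le f(x)+\varepsilon+4\|x-y_\sigma\|\qquad(\sigma\in\Sigma). \tag{3.5}$$
There are only countably many triples $(n,q,\Sigma)$, and the corresponding points $y_\sigma$ are together dense in $X$. By (3.4) and (3.5), the infimum of the corresponding functions $a$ is within $\varepsilon$ of $f$.

*Step 4. Approximability.* It remains to prove $a\in\mathcal S(3)$. By Step 2 and Proposition 2.1, it suffices to prove $H_\tau\in\mathcal S(1)$.

In case (c), let $A^\omega$ be the tuple defined by the right side of (3.2), for $\omega\in\hat\Gamma^{m2^n}$. The map $\omega\mapsto A^\omega$ is continuous for pointwise convergence. Its range is compact and contains every $A_\sigma$ with $\sigma\in\Sigma$, so it contains $K_\tau$. The set $\Omega=\{\omega:A^\omega\in K_\tau\}$ is closed, and
$$H_\tau=\min_{\omega\in\Omega}\max_JA^\omega_J .$$
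For $\omega\in\Omega$, the inner maximum is a finite maximum of 1-Lipschitz affine functions, so it lies in $C^\infty(1)$. Proposition 2.1 gives $H_\tau\in C^\infty(1)$.

In cases (a) and (b), take $\eta>0$ and define $\Phi:X\to C(K_\tau)$ by
$$\Phi(x)(A)=\eta\log\sum_J\exp\bigl(A_J(x)/\eta\bigr).$$
The function $\eta\log\sum_J\exp(t_J/\eta)$ is admissible and has bounded second derivatives. Hence $\Phi$ is 1-Lipschitz and Fréchet differentiable. Let $P(v)=\max(-v)$, a 1-Lipschitz sublinear function on $C(K_\tau)$. Then
$$|H_\tau+P\circ\Phi|\le n\eta\log2 .$$

By Lemma 2.2, $P\in\mathcal N(1)$. In case (b), $K_\tau$ is closed in a finite product of Eberlein compacta, so it is an Eberlein compact. Then (F1) and Lemma 2.2 give $P\in\mathcal G(1)$. By the chain rule, $-P\circ\Phi\in\mathcal S(1)$. Letting $\eta\to0$ gives $H_\tau\in\mathcal S(1)$. □

Lipschitz functions extend from subsets with the same constant. So (a) and (b) also hold on subspaces of the spaces considered.

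## 4. Higher smoothness and the constant one.

Throughout this section, $X$ is WCG and has an equivalent $C^k$ norm. By Theorem 3.1 applied to that norm, there is a constant $C$ such that
$$\text{every }L\text{-Lipschitz function belongs to }C^k(CL). \tag{4.1}$$
We first localize this statement. The gluing method is that of [10] and [15], and we include its proof.

LEMMA 4.1. *Let $(U_i)$ be an open cover of $X$, let $D_i\subset X^*$, and let $\varepsilon:X\to(0,\infty)$ have positive infimum on each $U_i$. Suppose that on each $U_i$ the function $f$ is a uniform limit of $C^k$ functions whose derivatives lie in $D_i$. Then there is $g\in C^k$ such that, for all $x$,*
$$|g(x)-f(x)|\le\varepsilon(x),\qquad g'(x)\in\operatorname{conv}\bigcup_{i:\,x\in U_i}D_i+\varepsilon(x)B^* .$$

PROOF. Well-order the cover. Let $F_{n,i}$ consist of the points that lie in no $U_j$ with $j<i$ and whose open $3/n$-ball lies in $U_i$. These sets cover $X$. For fixed $n$ their mutual distances are at least $3/n$. So their open $1/n$-neighborhoods $W_{n,i}\subset U_i$ are disjoint.

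Let $d_n$ be the distance to $\bigcup_iF_{n,i}$. Approximate $d_n$ by (4.1) and compose with a smooth cutoff. This gives a Lipschitz $C^k$ function $\chi_n:X\to[0,1]$ that equals $1$ where $d_n\le1/(4n)$ and $0$ where $d_n\ge3/(4n)$. If the union is empty, put $\chi_n=0$. The functions
$$\varphi_n=\chi_n\prod_{l<n}(1-\chi_l)$$
are Lipschitz and form a locally finite $C^k$ partition of unity. The support of $\varphi_n$ lies in $\bigcup_iW_{n,i}$.

On each $W_{n,i}$, let $g_n$ be a $C^k$ function with derivative in $D_i$ and
$$|g_n-f|\le 2^{-n}(1+\operatorname{Lip}\varphi_n)^{-1}\inf_{U_i}\varepsilon .$$
Put $g=\sum\varphi_ng_n$. Since $\sum\varphi_n'=0$,
$$g'=\sum\varphi_ng_n'+\sum(g_n-f)\varphi_n' .$$
Both conclusions follow. □

Suppose that $\ell_i\in X^*$ and that $f-\ell_i$ is $\eta_i$-Lipschitz on $U_i$. Extend this restriction to $X$ and apply (4.1). The approximation hypothesis of Lemma 4.1 then holds with
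$$D_i=\ell_i+C\eta_iB^*. \tag{4.2}$$

THEOREM 4.1. *Let $X$ be WCG with an equivalent $C^k$ norm.*

(a) *For $f\in C^1$ and continuous $\varepsilon:X\to(0,\infty)$, there is $g\in C^k$ with $|g(x)-f(x)|\le\varepsilon(x)$ and $\|g'(x)-f'(x)\|\le\varepsilon(x)$ for all $x$.*

(b) *Every 1-Lipschitz function belongs to $C^k(3+\varepsilon)$ for every $\varepsilon>0$.*

PROOF. Cover $X$ by open balls $U_i$ with centers $x_i$ on which $\|f'-f'(x_i)\|\le\eta_i$, where
$$0<2(C+1)\eta_i\le\inf_{U_i}\varepsilon .$$
With $\ell_i=f'(x_i)$, the set (4.2) lies in $f'(x)+\frac12\varepsilon(x)B^*$ whenever $x\in U_i$. Lemma 4.1, used with $\varepsilon/2$, proves (a).

For (b), first approximate by a 3-Lipschitz $C^1$ function using Theorem 3.1(c), and then apply (a). □

THEOREM 4.2. *Let $X$ be separable or superreflexive, with an equivalent $C^k$ norm. Let $p$ be continuous and sublinear. Then every $p$-Lipschitz function $f$ belongs to $C^k(p+\varepsilon\|\cdot\|)$ for every $\varepsilon>0$.*

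PROOF. Both kinds of spaces are WCG. Suppose first that $(y_n)$ is dense in $X$. Then
$$f(x)=\inf_n\bigl(f(y_n)+p(x-y_n)\bigr)=\sup_n\bigl(f(y_n)-p(y_n-x)\bigr).$$
All the functions in parentheses belong to $C^1(p)$, by (F2) and Lemma 2.2. Proposition 2.2 gives $f\in C^1(p)$, and Theorem 4.1(a) completes this case.

Now let $X$ be superreflexive. We use the double envelope of [14]. It will be locally linear up to a small Lipschitz error, which is enough by (4.2).

The assertion is unaffected by equivalent renorming. We may therefore assume that the norm is uniformly convex and uniformly smooth [5, Chapter IV], and that $p\le\|\cdot\|$. Put $Q=\frac12\|\cdot\|^2$. On bounded sets, $Q$ is uniformly convex and $Q'$ is uniformly continuous. Given $\eta>0$, choose $\rho,d\in(0,1)$ such that
$$\|Q'(z)-Q'(z')\|\le\eta\quad\text{if }\|z\|\le3,\ \|z-z'\|\le2\rho, \tag{4.3}$$
$$\tfrac12Q(z)+\tfrac12Q(z')-Q\bigl(\tfrac{z+z'}2\bigr)\ge d\quad\text{if }\|z\|,\|z'\|\le3,\ \|z-z'\|\ge\rho. \tag{4.4}$$

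Let $u(x)=\inf_z\bigl(f(x-z)+Q(z)/\eta\bigr)$. This function is $p$-Lipschitz, and $f-\eta/2\le u\le f$. The infimum may be restricted to $\|z\|\le2\eta$. Hence
$$u(x+h)+u(x-h)-2u(x)\le\frac1\eta\sup_{\|z\|\le2\eta}\bigl(Q(z+h)+Q(z-h)-2Q(z)\bigr).$$
The right side is $o(\|h\|)$. So there is $s\in(0,\eta]$ such that
$$u(x+h)+u(x-h)-2u(x)\le sd/2\qquad(x\in X,\ \|h\|\le3s). \tag{4.5}$$
Put
$$F_x(y)=u(y)-Q(x-y)/s,\qquad w(x)=\sup_yF_x(y).$$
Then $w$ is $p$-Lipschitz and $u\le w\le u+s/2$. The supremum may be restricted to $\|x-y\|\le2s$.

Fix $x_0$ and let $Y=\{y:F_{x_0}(y)\ge w(x_0)-sd/2\}$. For $y\in Y$, the number $t=\|x_0-y\|/s$ satisfies $t-t^2/2\ge-1/2$, so $t<3$. Suppose two points of $Y$ were at distance at least $\rho s$. By (4.4) and (4.5), the value of $F_{x_0}$ at their midpoint would be at least
$$w(x_0)-sd/2-sd/4+sd>w(x_0).$$
Thus $\operatorname{diam}Y\le\rho s$.

Let $U$ be the open ball about $x_0$ of radius $\min(\rho s,sd/16)$. If $x\in U$, $\|x-y\|\le2s$ and $y\notin Y$, then
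$$F_x(y)\le F_{x_0}(y)+3\|x-x_0\|\le w(x)-sd/2+4\|x-x_0\|\le w(x)-sd/4 .$$
Consequently $w(x)=\sup_{y\in Y}F_x(y)$ on $U$.

Fix $y_0\in Y$ and put $\ell=-Q'((x_0-y_0)/s)$. For $y\in Y$, the derivative of $x\mapsto F_x(y)$ is $-Q'((x-y)/s)$. By (4.3), it is within $\eta$ of $\ell$ on $U$. So $w-\ell$ is $\eta$-Lipschitz on $U$. Since $w$ is $p$-Lipschitz, it follows that $\ell\le p+\eta\|\cdot\|$.

Apply Lemma 4.1 to $w$, with these balls, the sets (4.2), and the constant tolerance $\eta$. We obtain $g\in C^k$ with
$$|g-f|\le2\eta,\qquad g'(x)\le p+(C+2)\eta\|\cdot\|\quad(x\in X).$$
Since $\eta$ is arbitrary, the theorem follows. □

## 5. Lipschitz programming.

In this section $X$ is separable or superreflexive and has an equivalent $C^k$ norm. We use the freedom in the choice of $p$ to control stationary points.

For locally Lipschitz $f$, let $\partial f$ be Clarke's subdifferential [3]. Let $\partial_\delta f(x)$ be the weak\* closed convex hull of $\bigcup_{\|y-x\|<\delta}\partial f(y)$. For finite-dimensional results of the following kind, see [4].

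THEOREM 5.1. *Let $X$ be as above, $f$ locally Lipschitz, and $\varepsilon:X\to(0,\infty)$ continuous. There is $g\in C^k$ such that, for all $x$,*
$$|g(x)-f(x)|\le\varepsilon(x),\qquad g'(x)\in\partial_{\varepsilon(x)}f(x)+\varepsilon(x)B^* .$$

PROOF. Cover $X$ by open balls $U$ on which $f$ is Lipschitz and for which $\operatorname{diam}U<\varepsilon_U:=\inf_U\varepsilon$. Let $E_U$ be the weak\* closed convex hull of $\partial f(U)$, and let $p_U$ be its support function.

By Lebourg's mean value theorem [3, Theorem 2.3.7], $f$ is $p_U$-Lipschitz on $U$. The formula $\inf_{y\in U}(f(y)+p_U(x-y))$ extends it to a $p_U$-Lipschitz function on $X$. By Theorem 4.2, $f$ is on $U$ a uniform limit of $C^k$ functions with derivatives in $E_U+\frac12\varepsilon_UB^*$.

For $x\in U$ we have $E_U\subset\partial_{\varepsilon(x)}f(x)$. Now apply Lemma 4.1 with $\varepsilon/2$. □

Consider the problem of minimizing $f_0$ subject to $f_i\le0$ $(i=1,\dots,m)$, with locally Lipschitz data. A feasible point $x$ is a *Fritz John point* if
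$$0\in\operatorname{conv}\bigcup\{\partial f_i(x): i=0\text{ or }f_i(x)=0\}. \tag{5.1}$$

COROLLARY. *Let $X$ be as above. Let $O$ be an open set containing all Fritz John points, and let $\varepsilon_0>0$. There are $g_0,\dots,g_m\in C^k$ with $|g_i-f_i|\le\varepsilon_0$ such that every Fritz John point of the program with data $g_0,\dots,g_m$ lies in $O$.*

PROOF. We cover $X$ by open sets $V$ of three kinds, each with a number $\delta_V\in(0,\varepsilon_0]$.

1. $V=O$.
2. Some constraint satisfies $f_i>\delta_V$ on $V$.
3. There is a unit vector $h$ with the following property. For each $i$, either $i\ge1$ and $f_i<-\delta_V$ on $V$, or $\ell(h)\le-2\delta_V$ for all $\ell\in\partial f_i(V)$.

An infeasible point has a neighborhood of the second kind. At a feasible point outside $O$, separate $0$ from the weak\* compact convex set in (5.1). Upper semicontinuity of Clarke's directional derivative then gives a neighborhood of the third kind.

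The function
$$\varepsilon(x)=\tfrac12\sup_V\min\{\delta_V,\operatorname{dist}(x,X\setminus V)\}$$
is positive and continuous. Obtain each $g_i$ from Theorem 5.1 with this function.

Let $x\notin O$. Its open $\varepsilon(x)$-ball lies in some $V$ of the second or third kind with $\varepsilon(x)\le\delta_V$. If $V$ is of the second kind, $x$ is infeasible for the new program. If $V$ is of the third kind, $g_i'(x)h<0$ for $i=0$ and for every active constraint. In neither case is $x$ a Fritz John point. □

In particular, suppose that the Fritz John conditions are sufficient for optimality in the original program. Then the smooth program can be chosen so that all its Fritz John points lie in any prescribed neighborhood of the original solution set.

## 6. Remarks.

Two examples illustrate the weakest and the strongest kinds of differentiability considered above.

EXAMPLE 1. The normalized vectors of a 1-norming Markushevich basis form a null generating family, with $Z$ the span of the coordinate functionals. An $\ell_1$-sum of WCG spaces also has such a family. Take the union of weakly null generating families of the summands, and let $Z$ consist of the functionals supported on finitely many summands. Every $L_1(\mu)$ is a sum of this kind, so Theorem 3.1(a) applies to it.

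On $\ell_1(\Gamma)$ with $\Gamma$ uncountable, Neustadt differentiability cannot be replaced by Gâteaux differentiability. A Lipschitz, Gâteaux differentiable uniform approximation of the norm would give a Lipschitz, Gâteaux differentiable bump function. Every continuous convex function would then have a point of Gâteaux differentiability [5]. The norm of $\ell_1(\Gamma)$ has none.

EXAMPLE 2. Let $X$ be a Hilbert space of any dimension, or $L_q(\mu)$ with $q$ an even integer, equipped with any equivalent norm. Theorem 4.2 applies with $k=\infty$. If $f$ is bounded and $L$-Lipschitz, divide its $(1+\varepsilon)L$-Lipschitz approximants by $1+\varepsilon$ and let $\varepsilon\to0$. This shows that $f$ is a uniform limit of $L$-Lipschitz $C^\infty$ functions.

Two questions are left open here. We do not know whether the factor $3$ can be lowered to $1+\varepsilon$ in every reflexive space. Nor do we know whether the conclusion of Theorem 3.1(a), with some finite factor, holds in $\ell_\infty$.

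## References

[1] D. AMIR and J. LINDENSTRAUSS, *The structure of weakly compact sets in Banach spaces*, Ann. of Math., **88** (1968), pp. 35–46.

[2] M. CEPEDELLO BOISO, *On regularization in superreflexive Banach spaces by infimal convolution formulas*, Studia Math., **129** (1998), pp. 265–284.

[3] F. H. CLARKE, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[4] M.-O. CZARNECKI and L. RIFFORD, *Approximation and regularization of Lipschitz functions: convergence of the gradients*, Trans. Amer. Math. Soc., **358** (2006), pp. 4467–4520.

[5] R. DEVILLE, G. GODEFROY and V. ZIZLER, Smoothness and Renormings in Banach Spaces, Longman, Harlow, 1993.

[6] R. DEVILLE and C. MUDARRA, *Approximation of Lipschitz functions preserving boundary values*, arXiv:1810.04205.

[7] R. FRY, *Approximation by functions with bounded derivative on Banach spaces*, Bull. Austral. Math. Soc., **69** (2004), pp. 125–131.

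[8] R. FRY, *Approximation by Lipschitz, $C^p$ smooth functions on weakly compactly generated Banach spaces*, J. Funct. Anal., **252** (2007), pp. 34–41.

[9] R. FRY and L. KEENER, *Approximation by Lipschitz, $C^p$ smooth functions on weakly compactly generated Banach spaces*, preprint, 2008.

[10] P. HÁJEK and M. JOHANIS, *Smooth approximations*, J. Funct. Anal., **259** (2010), pp. 561–582.

[11] P. HÁJEK, V. MONTESINOS, J. VANDERWERFF and V. ZIZLER, Biorthogonal Systems in Banach Spaces, Springer, New York, 2008.

[12] P. HÁJEK and Th. SCHLUMPRECHT, *On coarse embeddings into $c_0(\Gamma)$*, Quart. J. Math., **69** (2018), pp. 211–222.

[13] M. JOHANIS, *Approximation of Lipschitz mappings*, Serdica Math. J., **29** (2003), pp. 141–148.

[14] J.-M. LASRY and P.-L. LIONS, *A remark on regularization in Hilbert spaces*, Israel J. Math., **55** (1986), pp. 257–266.

[15] N. MOULIS, *Approximation de fonctions différentiables sur certains espaces de Banach*, Ann. Inst. Fourier, **21** (1971), pp. 293–345.

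[16] L. W. NEUSTADT, *An abstract variational theory with applications to a broad class of optimization problems. I. General theory*, SIAM J. Control, **4** (1966), pp. 505–527.

[17] J. PELANT and V. RÖDL, *On coverings of infinite-dimensional metric spaces*, Discrete Math., **108** (1992), pp. 75–81.

[18] S. TAGAWA, *Generalized convexities of continuous functions and their applications to mathematical programming*, Bull. Math. Statist., **16** (1974), pp. 115–125.

[19] H. TONG, *Some characterizations of normal and perfectly normal spaces*, Duke Math. J., **19** (1952), pp. 289–292.
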